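\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,enumerate}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\cH}{\mathcal H}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cov}{\mathrm{cov}}

\title{Adversarial Bandits Are as Easy as Their Running Averages,\\ Even with Arbitrary Feedback Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For Lipschitz bandits, the known regret bounds under stochastic and adversarial rewards have the same form but use different zooming dimensions. We prove a general principle behind this resemblance. For every symmetric convex class of reward functions, we give one algorithm whose regret on \emph{every} oblivious reward sequence is at most the largest local minimax \emph{stochastic} regret of the running averages of that sequence. This holds up to polylogarithmic factors in the regret and in the radius of the class. Arbitrary delays of unknown total $D$ add $\tilde O(\sqrt D)$. A finer form of the bound shows that hard instances are fragile. If one small random function is added to all rewards of an adversarial Lipschitz or H\"older bandit, the regret is $\tilde O(\sqrt T+\sigma)$ in every fixed dimension, where $\sigma$ is the largest number of outstanding rewards.
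\end{abstract}

\section{Introduction}

Stochastic bandits are understood instance by instance. The regret is governed by the gaps for finitely many arms, by the Graves--Lai program for linear rewards \cite{GL,LS}, and by the zooming dimension for Lipschitz rewards \cite{KSU}. Adversarial bandits are mostly understood in the worst case. Best-of-both-worlds algorithms achieve both kinds of bound, but they promise a fast rate only when the rewards are close to stochastic or one arm stays ahead.

Lipschitz bandits are an exception. Podimata and Slivkins \cite{PS} define a zooming dimension $d_z$ for every reward sequence. Liu, Chen and Huang \cite{LCH} allow arbitrary delays and obtain regret $\tilde O(T^{\frac{d_z+1}{d_z+2}}+\sqrt D)$ for both kinds of reward, with two algorithms and two definitions of $d_z$. This raises the question of whether the match is special to Lipschitz functions, or whether instance-dependent stochastic rates always carry over to adversarial rewards and delayed feedback. We show that they carry over for every symmetric convex class. No separate adversarial complexity is needed: it suffices to evaluate the stochastic one at the running averages of the rewards.

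\subsection{Structured Bandits with Delayed Feedback}

Let $X$ be a set of $N\ge2$ arms, let $T\ge2$ be the horizon, and put $L=\ln(NT)$. The agent knows a compact convex class $\cH\subseteq[-1,1]^X$ with $\cH=-\cH$. Examples are all bounded functions, linear functions, and balls of Lipschitz, H\"older or kernel norms. Continuous spaces are handled by a grid. We write $\delta(x,y)=\max_{h\in\cH}|h(x)-h(y)|$.

An adversary fixes $\mu_1,\dots,\mu_T\in\cH$ and delays $d_t\in\{0,\dots,T-t\}$ in advance. In round $t$ the agent pulls $x_t$. This generates a reward $r_t\in[-1,1]$ with mean $\mu_t(x_t)$, whose law depends only on $t$ and $x_t$. The pair $(t,r_t)$ arrives at the end of round $t+d_t$. The regret and the \emph{running averages} are
\[
R(T)=\max_{x\in X}\sum_{t=1}^T\big(\mu_t(x)-\mu_t(x_t)\big),\qquad \bar\mu_t=\frac1t\sum_{i\le t}\mu_i .
\]

Order the rewards by arrival, breaking ties by round. If the $k$-th reward arrives in round $t$, then $\sigma_k=t-k$ rewards remain outstanding. Put $\sigma=\max_k\sigma_k$ and $D=\sum_td_t$. Then $\sum_k\sigma_k=D$. Since $\sigma_{k+1}\ge\sigma_k-1$ and $\sigma_T=0$, we also have $\sigma\le\sqrt{2D}$. For a constant delay $\tau\le T/2$, we have $\sigma=\tau$, whereas $\sqrt D$ is of order $\sqrt{\tau T}$.

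The gap function of $f$ is $\Delta_f=\max f-f$, and $\Gamma_t=t\Delta_{\bar\mu_t}$ is the cumulative gap. For $w\in[0,\infty)^X$ we write $|w|=\sum_xw(x)$ and $\|h\|_w^2=\sum_xw(x)h(x)^2$. Operations on vectors are coordinatewise. The symbol $\lesssim$ hides constants, and $\tilde O$ also hides powers of $L$. In statements about $[0,1]^d$, both may depend on the dimension and the smoothness.

\paragraph{Main Contribution.} Table \ref{tab} places the following results next to earlier ones.
\begin{itemize}
\item We give an algorithm with regret $\tilde O\big(1+\max_{n\le t\le T}R_n^*(\bar\mu_t)+\sqrt D\big)$ on every sequence (Theorem \ref{thm:main}). Here $R_n^*(f)$ is the local minimax regret of the delay-free stochastic problem at $f$, over algorithms that may be tailored to $f$. Our algorithm knows only $\cH$ and $T$.
\item For Lipschitz and H\"older rewards, this gives a zooming bound in terms of the ordinary stochastic zooming dimension, without knowledge of $d_z$ or $D$ (Corollary \ref{cor:zoom}). The Lipschitz case answers the question left open in \cite{LCH}.
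\item After one small random perturbation, common to all rounds, every adversarial Lipschitz or H\"older instance has regret $\tilde O(\sqrt T+\sigma)$ (Theorem \ref{thm:smooth}). For a fixed number of arms and bounded delays, the regret becomes polylogarithmic (Corollary \ref{cor:arms}).
\end{itemize}

\begin{table}[h]
\centering\small
\begin{tabular}{l|l|l|l}
\hline
&Rewards&Delay&Regret, up to logarithms\\\hline
\cite{PS}&Lipschitz&None&$T^{\frac{d_z+1}{d_z+2}}$, adversarial $d_z$\\
\cite{LCH}&Lipschitz&Arbitrary&$T^{\frac{d_z+1}{d_z+2}}+\sqrt D$, adversarial $d_z$; $d_z,D$ known\\
\cite{Lee}&Linear&None&instance-optimal if stochastic, $\sqrt{dT}$ in general\\
\cite{ZQSJ}&Mat\'ern kernel&None&$T^{\frac{\nu+d}{2\nu+d}}$\\\hline
\textbf{Theorem \ref{thm:main}}&Any symmetric convex class&Arbitrary&$1+\max_{n\le t\le T}R^*_n(\bar\mu_t)+\sqrt D$\\
\textbf{Theorem \ref{thm:smooth}}&Perturbed Lipschitz or H\"older&Arbitrary&$\sqrt T+\sigma$\\\hline
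\end{tabular}
\caption{Guarantees of algorithms for adversarial rewards.}\label{tab}
\end{table}

\section{Related Works}

\paragraph{Instance-Dependent Bounds.} Stochastic bounds are known for linear \cite{LS}, Lipschitz \cite{KSU,PP} and kernel \cite{SJ} rewards. The adversarial zooming dimensions of \cite{PS,LCH} count all arms that are near-optimal at \emph{some} time, and that of \cite{LCH} also depends on the delays. For finitely many arms, \cite{SS,PL} obtain fast adversarial rates when one arm eventually leads by a linear margin. Best-of-both-worlds results \cite{BS,Lee,DWZ} cover stochastic rewards and their corruptions. The closest of these is \cite{Lee}, which is nearly instance-optimal for stochastic linear bandits. For general convex classes, \cite{LG,FRSS} relate adversarial regret to a stochastic complexity, but only in the worst case over the class. Theorem \ref{thm:main} gives such a relation sequence by sequence.

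\paragraph{Bandits with Delayed Feedback.} An additive $\tilde O(\sqrt D)$ penalty is known for finitely many arms \cite{ZS} and for Lipschitz rewards \cite{LCH}. For stochastic linear bandits the penalty is $\tilde O(\sigma)$ \cite{SZM}. We process rewards in order of arrival and bound the resulting drift, as in \cite{JGS,RAR}.

\paragraph{Random Instances.} Smoothed online learning usually draws fresh noise in each round \cite{RST}. Fresh additive noise does not remove bandit lower bounds, which are already stochastic. Our perturbation is drawn once. Regret $\tilde O(\sqrt T)$ is known for some random stationary rewards, such as Brownian motion \cite{WTS}. Our analysis of the perturbation adapts isolation and shifting arguments \cite{BV,KV} and the monotonicity argument of \cite{SN}.

\section{Results for Stochastic Rewards}

This section defines the stochastic benchmark and computes it. Fix $\kappa\in(0,1]$. Consider $n$ rounds with a fixed mean $g$, standard Gaussian noise and no delay. Let $P_g^{\mathcal A}$ be the law of the history under an algorithm $\mathcal A$, and let $R_n^{\mathcal A}(g)$ be its expected regret. The \emph{local minimax regret} at $f$ is
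\[
R_n^*(f)=\inf_{\mathcal A}\ \sup\Big\{R_n^{\mathcal A}(g):\ g\in f+\tfrac2\kappa\cH,\ \ \mathrm{KL}(P_f^{\mathcal A}\,\|\,P_g^{\mathcal A})\le\tfrac18\Big\}.
\]
The algorithm may be designed for $f$. It is tested only on $f$ and on instances that it fails to tell apart from $f$. Without the latter, it could simply pull the best arm of $f$. The requirement is similar in spirit to that of certified optimization \cite{BCG}.

Call $w\in[0,\infty)^X$ a \emph{design for $(f,\epsilon)$} if
\begin{equation}\label{eq:design}
h(x)-h(y)\le\big(\Delta_f(x)+\Delta_f(y)+2\epsilon\big)\big(\kappa+\|h\|_w\big)\qquad\text{for all }h\in\cH,\ x,y\in X.
\end{equation}
Informally, pulling each arm $z$ about $w(z)$ times compares any two arms to within their gaps. For $\epsilon>0$, the \emph{zooming cost} is
\[
Z_\kappa(f,\epsilon)=\min\big\{\ip{w}{\Delta_f+\epsilon}:\ w\text{ is a design for }(f,\epsilon)\big\}.
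\]
The minimum exists, since designs form a closed set containing $(\Delta_f+\epsilon)^{-2}$.

\paragraph{Regret Bound.} The benchmark is determined by the scale at which the zooming cost equals $\epsilon n$.

\begin{theorem}\label{thm:stoch}
If $R_n^*(f)<\epsilon n/4$, then $Z_\kappa(f,\epsilon)\le20\epsilon n$. Conversely, if $Z_{\kappa/4}(f,\epsilon)\le\epsilon n$, then $R_n^*(f)\le4\epsilon n$.
\end{theorem}

The zooming cost is bounded by the familiar complexities. In the examples below, $x^*$ maximizes $f$.

\emph{Unstructured rewards.} Take $w(x)=4(\Delta_f(x)+\epsilon)^{-2}$ for $x\ne x^*$, and give $x^*$ the largest of these weights. Since $|h(x)|\le\|h\|_w/\sqrt{w(x)}$, this is a design. Hence
\begin{equation}\label{eq:arms}
Z_\kappa(f,\epsilon)\le8\sum_{x\ne x^*}\frac1{\Delta_f(x)+\epsilon}.
\end{equation}

\emph{Linear rewards.} Suppose that $x^*$ is unique. The Graves--Lai constant is the infimum of $\ip w{\Delta_f}$ subject to $|h(x)|\le\Delta_f(x)\|h\|_w/\sqrt2$ for all linear $h$ and all $x\ne x^*$ \cite{LS}. Adding weight $16/\min_{x\ne x^*}\Delta_f(x)^2$ at $x^*$ turns any such $w$ into a design. So $\limsup_{\epsilon\to0}Z_\kappa(f,\epsilon)$ is at most that constant.

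\emph{Lipschitz and H\"older rewards.} For $\alpha\ge1$, let $\cH_\alpha$ consist of the functions $[0,1]^d\to[-1,1]$ that are $1$-Lipschitz for $\ell_\infty$ and, on each dyadic cube of side $l$, are within $l^\alpha$ of a polynomial of degree less than $\alpha$. Thus $\cH_1$ is the Lipschitz class, and $\cH_\alpha$ contains a ball of the H\"older space of order $\alpha$. We take $X=\{0,\frac1T,\dots,1\}^d$, which changes the regret by at most $1$. Let $X_\eta(f)$ be the set of $\eta$-optimal points of $f$ in $[0,1]^d$. Let $\cov_f(\eta)$ count the closed dyadic cubes that meet $X_\eta(f)$, among those of the largest side not exceeding $\min\{1,\eta^{1/\alpha}\}$. Lemma \ref{lem:holder} gives the usual zooming sum: for $\epsilon\ge1/T$,
\[
Z_\kappa(f,\epsilon)\lesssim\kappa^{-d/\alpha}\sum_{\eta=2^j\ge\epsilon}\frac{\cov_f(\eta)}{\eta}.
\]

\section{Results for Adversarial Rewards}

Algorithm \ref{alg} maintains a sampling distribution $p$, a regret allowance $b$, and two numbers for each arm. The \emph{slack} $s(x)$ tracks the agent's lead over $x$, including the allowance. The \emph{price} $\lambda(x)$ grows when $x$ is estimated poorly relative to its slack. The algorithm uses two operations:
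\[
\textsc{Raise}(a):\ \ b\gets b+a,\ \ s\gets s+a;\qquad\qquad \textsc{Inject}(v):\ \ p\gets\frac{p+v}{1+|v|}.
\]

\begin{algorithm}[h]
\caption{Delayed Ratchet}\label{alg}
\begin{algorithmic}[1]
\Require $\cH$ and $T$. Set $q=21L$, $p\equiv\lambda\equiv1/N$, $s\equiv1$ and $b=1$.
\For{$t=1,\dots,T$}
\State\label{l:floor} \textsc{Raise}$\big(\max\{0,2^{11}q(n_t+1)-b\}\big)$, where $n_t$ rewards are outstanding. Call the state $p_t,s_t,\lambda_t,b_t$.
\State $j_t(x)\gets\lceil\log_2\max_{i\le t}s_i(x)\rceil$. Let $\xi_t$ be uniform on $A_t=\arg\min_xj_t(x)$.
\State $\gamma_t\gets\min\{s_t/(64q),\,8T\}$.
\State\label{l:h} For each $x$, let $h_{t,x}$ maximize $h(x)-\ip{\xi_t}h-\frac12\gamma_t(x)\|h\|^2_{p_t}$ over $h\in\cH$.
\State $e_t(x)\gets h_{t,x}(x)-\ip{\xi_t}{h_{t,x}}$ for each $x$. Pull $x_t\sim p_t$.
\State\label{l:inj} \textsc{Inject}$(p_t\theta_t)$, where $\theta_t(z)=\sum_x\lambda_t(x)h_{t,x}(z)^2/s_t(z)$.
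\State\label{l:price} \textsc{Raise}$(a_t)$, where $a_t=\ip{\lambda_t}{e_t/\gamma_t}$. Set $\lambda\gets\lambda_t(1+e_t/\gamma_t)$.
\For{each incoming reward $(i,r_i)$, the $k$-th overall}
\State\label{l:share} \textsc{Inject}$\big(1/(NTs)\big)$. Call the state $p^k,s^k$.
\State $u_i(x)\gets\gamma_i(x)h_{i,x}(x_i)r_i-2e_i(x)$ for each $x$.
\State\label{l:upd} $s\gets s^k+m_k-u_i$ and $p\gets p^k(s^k/s)^q$, with the scalar $m_k$ chosen so that $s>0$ and $|p|=1$.
\State\label{l:drift} \textsc{Raise}$(a_k')$, where $a_k'=q\sigma_k\min_y\sum_xp^k(x)\delta(x,y)^2/s^k(x)$.
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The function $h_{t,x}$ is the alternative that favors $x$ most while being hard to detect under $p_t$. Correlating the reward with it estimates the advantage of $x$ over $\xi_t$, and $e_t(x)$ bounds the error. Line \ref{l:inj} moves probability to arms that expose high-priced alternatives cheaply.

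Several ingredients are borrowed. Line \ref{l:upd} is the polynomial update of \cite{AB}, which gives each arm its own learning rate as in \cite{CLW}. Line \ref{l:share} is fixed share \cite{HW}. The estimator is a form of Donoho's affine estimator \cite{Don}. The prices and the multiplicative exploration follow online load balancing and covering \cite{AAFPW,BN}. As with the zooming rule of \cite{LCH}, the exploration steps do not wait for feedback.

\paragraph{Regret Bound.} The cost of delay is measured by
\[
V(f,\epsilon)=\max_{x,y\in X}\frac{\delta(x,y)^2}{\Delta_f(x)+\Delta_f(y)+\epsilon}\le\frac4\epsilon ,
\]
which is small when the near-optimal arms are close to each other.

\begin{theorem}\label{thm:main}
There are absolute constants $c_0,C>0$ such that, with $\kappa=c_0/L^2$, Algorithm \ref{alg} satisfies the following for every class $\cH$, every reward sequence and all delays.
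\begin{enumerate}[(a)]
\item We have $\E[R(T)]\le61B$ for every $B>0$ such that
\begin{equation}\label{eq:B}
B\ \ge\ CL(1+\sigma)+C\sum_{t=1}^T\frac{L^7Z_\kappa(\bar\mu_t,B/t)+L\,\sigma_tV(\bar\mu_t,B/t)}{t}.
\end{equation}
\item In particular, $\displaystyle\E[R(T)]\lesssim L^8\max_{n\le t\le T}R_n^*(\bar\mu_t)+L^{10}+L\sqrt D$.
\end{enumerate}
\end{theorem}

The individual functions $\mu_t$ may be far from their averages, and the leading arm may change any number of times. Part (a) is stronger than part (b), because a hard running average is charged only for the rounds in which it occurs.

\textbf{Remark:} The final average alone cannot control the regret. Follow $T/2$ rounds of a worst-case stochastic Lipschitz instance with best arm $x^*$ by $T/2$ rounds of $-\|x-x^*\|_\infty$. Then $\bar\mu_T$ has zooming dimension $0$, but the regret of the first half is never recovered.

\begin{corollary}\label{cor:zoom}
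Let $\mu_t\in\cH_\alpha$, and suppose that $\cov_{\bar\mu_t}(\eta)\le c\eta^{-d_z}$ for all $t$ and all $\eta\in(0,1]$. Then
\[
\E[R(T)]=\tilde O\Big(c^{\frac1{d_z+2}}\,T^{\frac{d_z+1}{d_z+2}}+\sqrt D\Big).
\]
\end{corollary}

Here $d_z$ is the stochastic zooming dimension, taken one round at a time, and it does not involve the delays. The next theorem shows that a small perturbation improves both terms, with no assumption on the sequence.

\begin{theorem}\label{thm:smooth}
For all $d\ge1$, $\alpha\ge1$ and $\rho\in(0,1)$ there is a random function $g\in\rho\cH_\alpha$ with the following property. Fix any $T$, any delays and any $f_1,\dots,f_T\in(1-\rho)\cH_\alpha$. Draw $g$ once and let $\mu_t=f_t+g$. Then Algorithm \ref{alg} satisfies, in expectation also over $g$,
\[
\E[R(T)]=\tilde O\Big(\rho^{-\frac d{2\alpha}}\sqrt T+\frac\sigma\rho\Big).
\]
\end{theorem}

The algorithm knows neither $\rho$ nor that the rewards were perturbed, so it keeps all its other guarantees. The same effect appears for finitely many arms.

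\begin{corollary}\label{cor:arms}
Let $\cH=[-1,1]^X$, and let $x_t^*$ maximize $\bar\mu_t$. Then
\[
\E[R(T)]\lesssim L^7(1+\sigma)\Big(1+\sum_{t=1}^T\sum_{x\ne x_t^*}\frac1{1+\Gamma_t(x)}\Big).
\]
Suppose that $\mu_t=f_t+g$, where the $f_t$ are fixed, $|f_t|\le1-\rho$, and $g$ is uniform on $[-\rho,\rho]^X$. Then $\E[R(T)]\lesssim L^9(1+\sigma)N/\rho$.
\end{corollary}

\section{Analysis (Outline)}

\subsection{Stochastic Rewards: A Three-Point Argument}

Let $w$ count the expected pulls of a good algorithm on $f$. If a multiple of $w$ violates \eqref{eq:design}, then for some $h$ the algorithm can distinguish neither $f+h$ nor $f-h$ from $f$. No arm is good for both, so the algorithm has large regret on one of them. Hence a multiple of $w$ is a design. Appendix \ref{app:stoch} gives the details.

\subsection{Adversarial Rewards: A Ratchet and Designs from the Future}

A stochastic algorithm can estimate an arm coarsely once its gap is large. Against an adversary, that arm may recover, and its past rewards can no longer be measured. We overcome this in four steps.

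\begin{enumerate}[i)]
\item \emph{A lead is never lost.} Halving $s(x)$ would multiply $p(x)$ by $2^q$, which is impossible because $p(x)$ is kept polynomially large. So a slack never falls below half of an earlier value, and an error that was once small relative to the slack stays small (Lemma \ref{lem:ratchet}).
\item \emph{Slacks track the running average.} It follows that $s_t$ is within a constant factor of $\Gamma_t+\min s_t$ (Lemma \ref{lem:clean}). A design for $\bar\mu_t$ therefore has the precision and the cost that the algorithm needs.
\item \emph{Exploration competes with future designs.} Optimal designs may change in every round, and following them could be expensive. By the ratchet, a design that is cheap at time $\tau$ is cheap at all earlier times. It is also precise enough for $x$ at time $t\le\tau$ if the slack of $x$ has not grown much in between. We compare line \ref{l:inj} with a mixture of all future designs (Lemma \ref{lem:price}).
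\item \emph{The lead pays for the rest.} The regret is at most $\E[5b-S/2]$, where $S$ is the smallest final slack (Lemma \ref{lem:regret}). Exploration costs more when the agent is ahead of all arms, and the negative term cancels this cost.
\end{enumerate}

\section{Conclusion}

For symmetric convex classes, the adversarial regret of a sequence is controlled by the stochastic difficulty of its running averages, and delays contribute an additive term. One consequence is that the rate $T^{\frac{d+1}{d+2}}+\sqrt D$ for Lipschitz bandits does not survive a small random perturbation.

We have not optimized the powers of $L$, and specialized algorithms have smaller ones. The benchmark dilates $\cH$ by $O(L^2)$, which on $[0,1]^d$ costs a power of $\log T$ that grows with $d$. We do not claim that the bound is tight for each nonstationary sequence. Adaptive adversaries and classes without symmetry remain to be treated.

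\appendix

\section{Proof of Theorem \ref{thm:stoch}}\label{app:stoch}

Write $\Theta(x,y)=\Delta_f(x)+\Delta_f(y)+2\epsilon$. If $w$ is the vector of expected pull counts under $f$, the chain rule gives $\mathrm{KL}(P_f\|P_{f+h})=\|h\|_w^2/2$.

Suppose that $R_n^*(f)<\epsilon n/4$. Take an algorithm whose supremum is below $\epsilon n/4$, and let $w$ be its vector of counts. We claim that $16w$ is a design. This gives $Z_\kappa(f,\epsilon)\le16(\epsilon n/4+\epsilon n)=20\epsilon n$.

If the claim fails, then $h(x)-h(y)>\Theta(x,y)(\kappa+4\|h\|_w)$ for some $h,x,y$. Put $h'=2h/(\kappa+4\|h\|_w)$ and $g_\pm=f\pm h'$. We have $\pm h'\in\frac2\kappa\cH$ and $\|h'\|_w\le\frac12$, so both $g_\pm$ appear in the supremum. For every arm $z$,
\[
\Delta_{g_+}(z)+\Delta_{g_-}(z)\ge g_+(x)+g_-(y)-2f(z)\ge2\Theta(x,y)-\Delta_f(x)-\Delta_f(y)\ge2\epsilon .
\]
So for some $g\in\{g_+,g_-\}$, the event $\sum_t\Delta_g(x_t)\ge\epsilon n$ has probability at least $\frac12$ under $P_f$. By Pinsker's inequality it has probability at least $\frac14$ under $P_g$. The regret on $g$ is then at least $\epsilon n/4$, a contradiction.

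For the converse, let $w$ attain $Z_{\kappa/4}(f,\epsilon)\le\epsilon n$. Then $|w|\le n$. Draw the arms independently from $w/n$, with the remaining probability on a maximizer of $f$. If $g=f+h'$ appears in the supremum, then $\|h'\|_w\le\frac12$, and \eqref{eq:design} with $\kappa/4$ gives $h'(x)-h'(y)\le\Theta(x,y)$ for all $x,y$. Hence $\Delta_g\le2\Delta_f+2\epsilon$, and the regret on $g$ is at most $2\ip w{\Delta_f}+2\epsilon n\le4\epsilon n$. \qed

\section{Proof of Theorem \ref{thm:main}}

We assume $T\ge2^{13}q$, since otherwise $R(T)\le2T\lesssim L$ and there is nothing to prove. An \emph{update} is an execution of line \ref{l:upd}. When $i$ and $k$ appear together, $i$ is the round whose reward arrives $k$-th. If it arrives in round $t$, then $k\ge t-n_t$, so $\sigma_k\le n_t$. Also, for every $t$, arrival number $t-n_t$ occurs in round $t$ or later. Hence $\max_tn_t=\sigma$.

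Maximizers are chosen by a fixed measurable rule. We realize $(x_t,r_t)$ as a function of $p_t$ and an independent seed for round $t$. Let $\E_k$ denote expectation given the seeds of the first $k-1$ arrivals. A pull affects the state only when its reward arrives. So these seeds determine everything computed before the $k$-th estimate, and under $\E_k$ the arm $x_i$ still has law $p_i$.

Put $y_t=\mu_t-\ip{\xi_t}{\mu_t}$. At any moment, let $O$ be the set of rounds already used in updates, and define
\[
U=\sum_{i\in O}u_i,\qquad Y=\sum_{i\in O}y_i,\qquad M=b+\sum_{k\le|O|}m_k .
\]
By construction, $s=M-U$ at all times. Let $S$ be the final value of $\min_xs(x)$, and let $\Lambda$ be the final value of $|\lambda|$.

\subsection{Main Proof}

This subsection uses Lemmas \ref{lem:est}--\ref{lem:price}, which are proved afterwards and do not depend on it.

\begin{lemma}\label{lem:regret}
With $b$ denoting the final allowance, $\E[R(T)]\le\E[5b-S/2]$.
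\end{lemma}

\begin{proof}
\emph{The potential.} Let $\Phi=M+\ip ps/(q-1)$. Initially $\Phi\le2$. Each \textsc{Raise}$(a)$ adds at most $2a$, for a total of at most $2(b-1)$. Each \textsc{Inject}$(v)$ adds at most $\ip vs$. By \eqref{eq:injcost}, these terms total at most $\sum_ta_t+1=\Lambda\le b$.

Consider the $k$-th update, and abbreviate $p^k,s^k,u_i,e_i$ to $p,s,u,e$. Define the nonnegative convex functions
\[
\psi(z)=\frac{(1-z)^{1-q}-1}{q-1}-z,\qquad \phi(z)=(1-z)^{-q}-1-qz .
\]
For a scalar $m$ and $z=(u-m)/s$, put
\[
\Psi(m)=m+\frac{\ip p{s(1-z)^{1-q}}}{q-1}=\frac{\ip ps}{q-1}+\ip pu+\ip p{s\psi(z)} .
\]
This function is convex, with derivative $1-\ip p{(1-z)^{-q}}$, so $m_k$ minimizes it. From now on $z=(u-m_k)/s$. The update changes $\Phi$ by $\ip pu+\ip p{s\psi(z)}$. By Lemma \ref{lem:ratchet}, $|u/s|\le1/(16q)$, and $\psi''\le2q$ on this range. Comparing $m_k$ with $m=0$ gives
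\begin{equation}\label{eq:J}
\ip p{s\psi(z)}\le\ip p{s\psi(u/s)}\le q\ip p{u^2/s}=:J_k .
\end{equation}
Since $M\le\Phi$, at the end we have
\begin{equation}\label{eq:M}
M\le3b+\sum_k\big(\ip{p^k}{u_i}+J_k\big).
\end{equation}

\emph{The drift.} Let $F$ be the sum of $\mu_t$ over the $\sigma_k$ rounds still outstanding after the $k$-th arrival. It is deterministic. Let $p'=p(1-z)^{-q}$ be the updated distribution, and put $I_k=\ip{p'-p}F$. Write each difference $p^k-p_i$ as the sum of the intermediate changes of $p$. An injection moves $p$ by at most $2|v|$ in $\ell_1$ and concerns at most $\sigma+1$ rounds. The total injected mass is at most $9L$, so
\begin{equation}\label{eq:drift}
\sum_k\ip{p^k-p_i}{y_i}=\sum_k\ip{p^k-p_i}{\mu_i}\le\sum_kI_k+18L(\sigma+1)\le\sum_kI_k+b .
\end{equation}

Subtract a constant from $F$ to obtain $\tilde F$ with $\ip{p/s}{\tilde F}=0$. Then $|\tilde F|\le2\sigma_k$. The term containing $m_k$ cancels, and
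\[
I_k=q\ip{p/s}{\tilde Fu}+\ip p{\tilde F\phi(z)}.
\]
Lemma \ref{lem:ratchet} gives $z\le\frac12$. Both $\phi$ and $\psi$ vanish at $0$ with their first derivatives, and $\phi''=\frac{q+1}{1-z}\psi''$. So $\phi\le2(q+1)\psi$ on $(-\infty,\frac12]$. By \eqref{eq:J}, the second term of $I_k$ is at most $4(q+1)\sigma_kJ_k/\min s\le J_k$.

For the first term, take any arm $y$. The Cauchy--Schwarz inequality gives
\[
\ip{p/s}{\tilde Fy_i}=\ip{p/s}{\tilde F(\mu_i-\mu_i(y))}\le\|F-F(y)\|_{p/s}\,\|\mu_i-\mu_i(y)\|_{p/s}\le\sigma_k\|\delta(\cdot,y)\|_{p/s}^2 .
\]
Lemma \ref{lem:est} gives $|\E_ku-y_i|\le3e$. Since $s\ge2^{10}q\sigma_k$, we obtain
\[
\E_kI_k\le a_k'+\tfrac6{1024}\ip pe+\E_kJ_k .
\]
Moreover, $\E_ku^2\le2\gamma_ie+8e^2\le3\gamma_ie$ and $\gamma_i\le s/(32q)$, so $\E_kJ_k\le\frac3{32}\ip pe$. The bound $\E_ku\le y_i-e$ absorbs all these error terms:
\begin{equation}\label{eq:step}
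\E_k\big[\ip{p^k}{u_i}+J_k+I_k\big]\le\ip{p^k}{y_i}+a_k' .
\end{equation}

\emph{Conclusion.} Combining \eqref{eq:M}, \eqref{eq:drift} and \eqref{eq:step} with $\sum_ka_k'\le b$ gives $\E M\le\E[5b+\sum_t\ip{p_t}{y_t}]$. Let $x^*$ maximize $\bar\mu_T$. By Lemma \ref{lem:est} and \eqref{eq:bias},
\[
\E Y(x^*)\le\E\Big[U(x^*)+3\sum_te_t(x^*)\Big]\le\E\big[M-\tfrac34s(x^*)\big]\le\E[M-S/2].
\]
The lemma follows, because $\E[R(T)]=\E[Y(x^*)-\sum_t\ip{p_t}{y_t}]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) The final allowance is the sum of $\Lambda$ and the raises in lines \ref{l:floor} and \ref{l:drift}. We bound the three parts on the event $\mathcal E$ of Lemma \ref{lem:clean}, taking $C$ large.

Lemma \ref{lem:price} gives $\Lambda\le8B+S/10$. The raises in line \ref{l:floor} total at most $2^{11}q(\sigma+1)\le B$. Since $a_k'\le1$, the raises in line \ref{l:drift} made while $b<B$ total at most $B+1\le2B$. For the later ones, $s^k\ge B/2$, and Lemma \ref{lem:clean} gives $4s^k\ge\Gamma_k+B$. Choosing $y$ to maximize $\bar\mu_k$ shows that $a_k'\le4q\sigma_kV(\bar\mu_k,B/k)/k$. By \eqref{eq:B}, these raises total at most $B$.

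Thus $b\le12B+S/10$ on $\mathcal E$, and so $5b-S/2\le60B$. The complement of $\mathcal E$ contributes at most $5T^2\cdot T^{-4}\le B$ to the expectation. Now apply Lemma \ref{lem:regret}.

(b) Let $R^*=\max_{n\le t\le T}R_n^*(\bar\mu_t)$ and $A=80CL^8$. Take any $B>\max\{8AR^*,A/\kappa\}$. If $t<A$, then $B/t\ge1/\kappa$, so $w=0$ is a design for $(\bar\mu_t,B/t)$. If $t\ge A$, apply Theorem \ref{thm:stoch} with $n=\lfloor t/A\rfloor$ and $\epsilon=B/t$. We have $4R^*<\epsilon n\le B/A$, so $Z_\kappa(\bar\mu_t,B/t)\le20B/A$.

Since $\sum_t1/t\le2L$, the zooming costs contribute at most $B/2$ to \eqref{eq:B}. The other terms are at most $CL(1+\sqrt{2D}+4D/B)$. Hence \eqref{eq:B} holds for some $B\lesssim L^8R^*+L^{10}+L\sqrt D$.
\end{proof}

\subsection{Lemmas for the Ratchet}

\begin{lemma}\label{lem:est}
We have $\gamma_t(x)\|h_{t,x}\|_{p_t}^2\le e_t(x)\le2$. Moreover,
\[
y_i-3e_i\le\E_ku_i\le y_i-e_i,\qquad \E_k(u_i+2e_i)^2\le\gamma_ie_i .
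\]
\end{lemma}

\begin{proof}
Fix $x$, and drop it from the notation. The bound $e_t\le2$ is immediate. First-order optimality in line \ref{l:h} says that, for all $f\in\cH$,
\[
f(x)-\ip{\xi_t}f-\gamma_t\ip{p_t}{h_tf}\le e_t-\gamma_t\|h_t\|_{p_t}^2 .
\]
Taking $f=0$ gives the first claim. Taking $f=\pm\mu_t$ gives $|y_t(x)-\gamma_t\ip{p_t}{h_t\mu_t}|\le e_t$. Finally, $u_i+2e_i=\gamma_ih_i(x_i)r_i$ has conditional mean $\gamma_i\ip{p_i}{h_i\mu_i}$ and second moment at most $\gamma_i^2\|h_i\|_{p_i}^2\le\gamma_ie_i$.
\end{proof}

In particular, the injection in line \ref{l:inj} satisfies
\begin{equation}\label{eq:injcost}
\ip{p_t\theta_t}{s_t}=\sum_x\lambda_t(x)\|h_{t,x}\|_{p_t}^2\le a_t .
\end{equation}

\begin{lemma}\label{lem:ratchet}
The algorithm is well defined, and the following hold on every run.
\begin{enumerate}[(i)]
\item Every value of $s(x)$ is at least half of every earlier value.
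\item At all times, $|\lambda|\le b\le T^2$ and $b/2\le s\le T^3$.
\item The sum of $|v|$ over all injections is at most $9L$.
\item We have $s_t\ge2^{10}q(n_t+1)$, $s^k\ge2^{10}q(\sigma_k+1)$, $\gamma_t\ge16$ and $a_k'\le1$. Also $|u_i|\le2\gamma_i\le s/(16q)$ for every value of $s$ from the pull in round $i$ onward.
\end{enumerate}
\end{lemma}

\begin{proof}
On the range where $s>0$, the total mass produced by line \ref{l:upd} decreases continuously from $\infty$ to $0$ as a function of $m_k$. So $m_k$ exists, is unique, and lies between $\min u_i$ and $\max u_i$.

We use induction over the operations. Assume (i) and (ii) up to now. Then (iv) holds for the next operation, by line \ref{l:floor}, the definition of $\gamma_t$, and the bounds $\delta\le2$ and $|u_i|\le\gamma_i+4$. The estimates below include this next operation.

Since $e_t\le2$ and $s_t\ge|\lambda_t|/2$, we have $a_t\le256q+|\lambda_t|/(4T)$. Summing gives $|\lambda|\le\frac43(1+256qT)\le T^2/16$. The raises in lines \ref{l:floor} and \ref{l:drift} total at most $2^{11}qT+T$. Hence $|\lambda|\le b\le T^2$. Also $|u_i|,|m_k|\le9T$, so $s\le b+18T^2\le T^3$.

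We use the inequality $z\le2\ln(1+z)$ on $[0,2]$. By \eqref{eq:injcost} and $e_t/\gamma_t\le\frac18$,
\[
|p_t\theta_t|\le\frac{2a_t}{|\lambda_t|}\le4\ln\Big(1+\frac{a_t}{|\lambda_t|}\Big).
\]
These terms telescope to at most $8\ln T$. Line \ref{l:share} injects mass at most $1$ in total. This proves (iii).

Take any consecutive updates $k,\dots,k'$. Let $\Pi$ be the product of the factors by which they multiply $s(x)$. Line \ref{l:share} ensures $p^k(x)\ge1/(2NT^4)\ge e^{-5L}$. An injection multiplies $p(x)$ by at least $e^{-|v|}$. So after update $k'$,
\[
1\ge p(x)\ge e^{-5L}e^{-9L}\Pi^{-q}.
\]
Therefore $\Pi\ge e^{-2/3}>\frac12$. A later value of $s(x)$ equals an earlier value times such a product, plus each intermediate raise times such a product. This proves (i), and, starting from the initial state, $s\ge b/2$.
\end{proof}

Line \ref{l:price} and Lemma \ref{lem:ratchet} give, for each $x$ and at every moment,
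\begin{equation}\label{eq:bias}
\sum_{t=1}^T\frac{e_t(x)}{\gamma_t(x)}\le2\ln(NT^2)\le4L,\qquad 3\sum_{i\in O}e_i(x)\le12L\cdot\frac{s(x)}{32q}\le\frac{s(x)}4 .
\end{equation}

\subsection{Lemma for Concentration}

\begin{lemma}\label{lem:clean}
There is an event $\mathcal E$ of probability at least $1-T^{-4}$ on which, for all $t$ and $k$,
\[
\Gamma_t\le2s_t,\qquad s_t\le2\Gamma_t+4\min s_t,\qquad\Gamma_k\le2s^k .
\]
\end{lemma}

\begin{proof}
Fix an arm $x$ and a power of two $G\in[16,16T]$. Put $\zeta_k=(u_i(x)-\E_ku_i(x))\mathbf 1\{\gamma_i(x)\le G\}$. Then $|\zeta_k|\le2G$. By Lemma \ref{lem:est} and $e^z\le1+z+z^2$ for $|z|\le1$,
\[
\E_k\exp\Big(\pm\frac{\zeta_k}{2G}\Big)\le\exp\Big(\frac{e_i(x)}{4\gamma_i(x)}\Big).
\]
By the maximal inequality for nonnegative supermartingales and \eqref{eq:bias}, all partial sums of $\zeta_k$ are at most $2G(L+6L)$ in absolute value, except with probability $2e^{-6L}$. Let $\mathcal E$ be the event that this holds for all of the at most $NT$ pairs $(x,G)$.

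Consider any moment with $O\ne\emptyset$, and take the smallest $G\ge\max_{i\in O}\gamma_i(x)$. Then $G\le s(x)/(16q)$, so $14GL\le s(x)/4$. Adding the bias bound \eqref{eq:bias} gives $|U-Y|\le s/2$, which is trivial when $O=\emptyset$.

Let $\Gamma'$ be the gap function of $\sum_{i\in O}\mu_i$. This sum differs from $Y$ by a constant, so $M-Y=c+\Gamma'$ for a scalar $c$. Since $s=M-U$,
\[
\tfrac12s\le c+\Gamma'\le\tfrac32s .
\]
Evaluating at a zero of $\Gamma'$ shows that $c>0$. Also $c\le\frac32\min s$. Hence $\Gamma'\le\frac32s$ and $s\le2\Gamma'+3\min s$.

Adding or removing one round changes a gap function by at most $2$. At the pull in round $t$, the set $O$ differs from $\{1,\dots,t\}$ in $n_t+1$ rounds. Just before the $k$-th update, it consists of $k-1$ of the first $k+\sigma_k$ rounds, so it differs from $\{1,\dots,k\}$ in at most $2\sigma_k+1$ rounds. By Lemma \ref{lem:ratchet}(iv), $\Gamma'$ is within $\frac12\min s$ of $\Gamma_t$ in the first case and of $\Gamma_k$ in the second.
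\end{proof}

\subsection{Bound on the Total Price}

Let $\ell_t(x)\ge1$ be the number of rounds $\tau\in[t,T]$ with $j_\tau(x)=j_t(x)$ and $\lfloor\log_2\tau\rfloor=\lfloor\log_2t\rfloor$. Since $j_t(x)$ is nondecreasing in $t$, these rounds form an interval starting at $t$. Define
\[
\omega_t(x)=\frac1{\ell_t(x)}+\sum_y\frac{\xi_t(y)}{\ell_t(y)} .
\]
These quantities depend on the future. They are used only in pathwise inequalities.

\begin{lemma}\label{lem:life}
For every $x$, we have $\sum_t\omega_t(x)\lesssim L^3$.
\end{lemma}

\begin{proof}
Both $j_t(x)$ and $\lfloor\log_2t\rfloor$ are nondecreasing and take $O(L)$ values. So $\sum_t1/\ell_t(x)$ consists of $O(L)$ harmonic sums and is $O(L^2)$.

While $\min j_t$ is constant, the set $A_t$ can only shrink. So time splits into $O(L^2)$ intervals on which $\min j_t$, $\lfloor\log_2t\rfloor$ and $\lfloor\log_2|A_t|\rfloor$ are all constant. Fix one, and let $A$ be its first set. On this interval $A_t\subseteq A$ and $\xi_t\le2/|A|$. For each $y\in A$, the values $\ell_t(y)$ in the rounds with $y\in A_t$ are distinct. The interval therefore contributes at most $2(1+\ln T)$ to $\sum_{t,y}\xi_t(y)/\ell_t(y)$.
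\end{proof}

\begin{lemma}\label{lem:price}
Let $c_0$ be small enough and $C$ large enough. If \eqref{eq:B} holds, then $\Lambda\le8B+S/10$ on $\mathcal E$.
\end{lemma}

\begin{proof}
In each round $|\lambda|$ grows by a factor of at most $9/8$. If $b_t<B$ for all $t$, then $\Lambda\le2B$. Otherwise let $t_0$ be the first round with $b_{t_0}\ge B$. Then $|\lambda_{t_0}|\le2B$ and $S\ge B/2$.

For $\tau\ge t_0$ we have $B/2\le\min s_\tau\le2S$. Lemma \ref{lem:clean} then gives
\begin{equation}\label{eq:two}
\tfrac14(\Gamma_\tau+B)\le s_\tau\le\frac{8S}B(\Gamma_\tau+B).
\end{equation}
Let $w_\tau$ attain $Z_\tau:=Z_\kappa(\bar\mu_\tau,B/\tau)$, so that $\ip{w_\tau}{\Gamma_\tau+B}=\tau Z_\tau$. Put
\[
W_t=\sum_{\tau=t}^T\frac{w_\tau}{\tau^2},\qquad\Sigma=\sum_{\tau=1}^T\frac{Z_\tau}\tau .
\]

\emph{Step 1: the alternatives are small under future designs.} Fix an arm $z$. Line \ref{l:inj} multiplies $p(z)$ by $1+\theta_t(z)$ before normalizing. Let $\Pi$ be the product of the factors by which all updates multiply $s(z)$. Raises only increase $s(z)$, so $\Pi\le T^3$. At the end,
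\[
1\ge p(z)\ge N^{-1}e^{-9L}\,T^{-3q}\prod_t(1+\theta_t(z)).
\]
Since $\theta_t\le|\lambda_t|/s_t\le2$, it follows that $\sum_t\theta_t(z)\lesssim L^2$. For $t\le\tau$ we have $s_t\le2s_\tau$. So for $\tau\ge t_0$, by \eqref{eq:two},
\[
\sum_{t\le\tau}\sum_x\lambda_t(x)\|h_{t,x}\|_{w_\tau}^2=\sum_zw_\tau(z)\sum_{t\le\tau}\theta_t(z)s_t(z)\lesssim L^2\ip{w_\tau}{s_\tau}\lesssim L^2\frac SB\,\tau Z_\tau .
\]
Dividing by $\tau^2$ and summing over $\tau\ge t_0$ gives
\begin{equation}\label{eq:small}
\sum_{t\ge t_0}\sum_x\lambda_t(x)\|h_{t,x}\|_{W_t}^2\lesssim L^2\frac SB\,\Sigma .
\end{equation}

\emph{Step 2: small alternatives have small errors.} Fix $t\ge t_0$, an arm $x$ and $y\in A_t$. Let $h=h_{t,x}$ and $\ell=\min\{\ell_t(x),\ell_t(y)\}$. For $t\le\tau<t+\ell$, both $s_\tau(x)$ and $s_\tau(y)$ are at most $2^{j_t(x)}\le4s_t(x)$. By \eqref{eq:design} and \eqref{eq:two},
\[
h(x)-h(y)\le\frac{32s_t(x)}\tau\big(\kappa+\|h\|_{w_\tau}\big).
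\]
Averaging over these $\tau$ and using the Cauchy--Schwarz inequality,
\[
h(x)-h(y)\le32s_t(x)\Big(\frac\kappa t+\frac{\|h\|_{W_t}}{\sqrt\ell}\Big).
\]
Now average over $y\sim\xi_t$. The left side becomes $e_t(x)$, and the average of $\ell^{-1/2}$ is at most $\sqrt{\omega_t(x)}$. Either $\gamma_t(x)=s_t(x)/(64q)$, or $\gamma_t(x)=8T$ and $e_t(x)/\gamma_t(x)\le1/(4T)$. In both cases,
\[
\frac{e_t(x)}{\gamma_t(x)}\le\frac1{4T}+2^{11}q\Big(\frac\kappa t+\|h_{t,x}\|_{W_t}\sqrt{\omega_t(x)}\Big).
\]

\emph{Step 3: summation.} Multiply by $\lambda_t(x)$ and sum over $x$ and $t\ge t_0$. The left side is $\Lambda-|\lambda_{t_0}|$. For small $c_0$, the first two terms on the right contribute at most $\Lambda/4$ each. Prices only increase, so Lemma \ref{lem:life} gives $\sum_{t,x}\lambda_t(x)\omega_t(x)\lesssim L^3\Lambda$. By the Cauchy--Schwarz inequality and \eqref{eq:small}, the third term contributes at most
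\[
O(L)\sqrt{L^2(S/B)\Sigma}\,\sqrt{L^3\Lambda}\le\frac\Lambda4+O(L^7)\frac SB\,\Sigma .
\]
Hence $\Lambda\le8B+O(L^7\Sigma/B)\,S$. By \eqref{eq:B}, $L^7\Sigma/B\le1/C$, which completes the proof.
\end{proof}

\section{Proofs of Theorem \ref{thm:smooth} and the Corollaries}

We will use the following observation. Let $H(B)$ be a nonincreasing upper bound on the right side of \eqref{eq:B}, valid for $B\ge1$. For any $B_0\ge1$, the value $B=B_0+H(B_0)$ satisfies \eqref{eq:B}. Therefore
\begin{equation}\label{eq:mono}
\E[R(T)]\lesssim B_0+H(B_0).
\end{equation}

\subsection{Proofs of the Corollaries}

\begin{lemma}\label{lem:holder}
Let $f\in\cH_\alpha$ and $\epsilon\ge1/T$. With $\eta$ ranging over integer powers of two,
\[
Z_\kappa(f,\epsilon)\lesssim\kappa^{-d/\alpha}\sum_{\eta\ge\epsilon}\frac{\cov_f(\eta)}\eta,\qquad V(f,\epsilon)\le2\sum_{\eta\ge\epsilon}\frac{\mathrm{diam}(X_\eta(f))^2}\eta .
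\]
\end{lemma}

\begin{proof}
Here $\Delta_f$ denotes the gap on the grid. It is within $1/T\le\epsilon$ of the gap on the cube, so $G_\eta:=\{x\in X:\Delta_f(x)+\epsilon\le\eta\}\subseteq X_\eta(f)$. Given $x,y$, let $\eta$ be the smallest power of two with $\eta\ge\Delta_f(x)+\Delta_f(y)+\epsilon$. Then $x,y\in G_\eta$. Since $\delta(x,y)\le\|x-y\|_\infty$, the bound on $V$ follows.

Let $m$ be the dimension of the space of polynomials of degree less than $\alpha$. Cover $G_\eta$ by $O(\kappa^{-d/\alpha}\cov_f(\eta))$ dyadic cubes whose side $l$ satisfies $(m+1)l^\alpha\le\kappa\eta/2$. In each such cube $Q$ there are at most $m$ points $z_j\in G_\eta\cap Q$ such that $|P(x)|\le\sum_j|P(z_j)|$ for all these polynomials $P$ and all $x\in G_\eta\cap Q$. To find them, choose a basis of evaluation functionals of maximal determinant and apply Cramer's rule \cite{AK}.

Let $w_\eta$ put weight $4m/\eta^2$ on each chosen point. For $h\in\cH_\alpha$ and $x\in G_\eta\cap Q$,
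\[
|h(x)|\le(m+1)l^\alpha+\sum_j|h(z_j)|\le\frac\eta2\big(\kappa+\|h\|_{w_\eta}\big).
\]
Every arm $x$ lies in some $G_\eta$ with $\eta/2\le\Delta_f(x)+\epsilon$. So $\sum_{\eta\ge\epsilon}w_\eta$ is a design. Its cost is at most $\sum_\eta\eta|w_\eta|$, which gives the bound on $Z_\kappa$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:zoom}]
Lemma \ref{lem:holder} gives $Z_\kappa(\bar\mu_t,\epsilon)=\tilde O(1+c\epsilon^{-d_z-1})$. Since $V\le4/\epsilon$, we can take
\[
H(B)=\tilde O\big(1+\sqrt D+c(T/B)^{d_z+1}+D/B\big).
\]
Apply \eqref{eq:mono} with $B_0=c^{\frac1{d_z+2}}T^{\frac{d_z+1}{d_z+2}}+\sqrt D$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:arms}]
The right side of \eqref{eq:arms} also bounds $V(f,\epsilon)$. So the first claim follows from \eqref{eq:mono} with $B_0=1$. For the second, condition on $g(y)$ for all $y\ne x$. Then $\max_{y\ne x}\bar\mu_t(y)-\bar\mu_t(x)$ has density at most $1/(2\rho)$, and it equals $\Gamma_t(x)/t\in[0,2]$ when $x\ne x_t^*$. The term indexed by $(t,x)$ therefore has expectation at most $\ln(1+2t)/(2\rho t)$. Summing over $t$ and $x$ proves the claim.
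\end{proof}

\subsection{Proof of Theorem \ref{thm:smooth}}

Fix a smooth function $\varphi:\mathbb R^d\to[0,1]$ that equals $1$ on $[0,1]^d$ and vanishes outside $(-1,2)^d$. For a dyadic cube $Q=x_Q+[0,2^{-j}]^d$ of depth $j$, let $\varphi_Q(x)=\varphi(2^j(x-x_Q))$. It vanishes outside the open tripled cube $Q^+$, and each point lies in at most $3^d$ sets $Q^+$ of a given depth. Define
\[
g_0(x)=\ip\vartheta x+\sum_{j\ge0}\frac{2^{-\alpha j}}{(j+1)^3}\sum_{Q\text{ of depth }j}\zeta_Q\varphi_Q(x).
\]
Here $\vartheta$ is uniform on $[-1,1]^d$, the $\zeta_Q$ have density $e^{-|z|}/2$, and all are independent.

Let $\Omega$ be the event that $|\zeta_Q|\le2d(j+1)$ for all $j$ and all $Q$ of depth $j$. Since $\sum_j2^{dj}e^{-2d(j+1)}<\frac12$, we have $\Pr(\Omega)\ge\frac12$. By the Borel--Cantelli lemma, the series converges uniformly almost surely.

Put $n=\lceil\alpha\rceil$. On $\Omega$, the $j$-th layer and its gradient are $O((j+1)^{-2}2^{-\alpha j})$ and $O((j+1)^{-2})$, respectively. Its derivatives of order $n$ are $O((j+1)^{-2}2^{(n-\alpha)j})$. On a cube of side $l$, approximate the layer by $0$ if $l\ge2^{-j}$, and by its Taylor polynomial of degree $n-1$ otherwise. The error is $O((j+1)^{-2}l^\alpha)$ in both cases. Summing over $j$ shows that $g_0\in C_1\cH_\alpha$ on $\Omega$, for some $C_1=C_1(d,\alpha)\ge1$.

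Let $\rho'=\rho/C_1$, and let $g$ be $\rho'g_0$ conditioned on $\Omega$.

\begin{lemma}\label{lem:iso}
For every continuous $f$ and every $\eta\in[1/T,1]$,
\[
\E\,\cov_{f+g}(\eta)\lesssim\Big(\frac{\ln^3T}\rho\Big)^{d/\alpha},\qquad\E\,\mathrm{diam}(X_\eta(f+g))^2\lesssim\frac{\eta\ln T}\rho .
\]
\end{lemma}

\begin{proof}
Conditioning on $\Omega$ at most doubles these expectations. So we work with the unconditioned function $f+\rho'g_0$.

Let $\beta_j=\rho'2^{-\alpha j}(j+1)^{-3}$. If $\eta\ge\beta_0$, there are only $O(\rho^{-d/\alpha})$ cubes of the relevant side. Otherwise let $j\le\log_2T$ be the largest index with $\beta_j>\eta$. Suppose that a cube $Q$ of depth $j$ contains an $\eta$-optimal point. Increasing $\zeta_Q$ by $1$ lifts this point above the old maximum and changes nothing outside $Q^+$. After the change, all maximizers lie in $Q^+$. The shift changes the density of $\zeta_Q$ by a factor of at most $e$. Therefore
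\[
\sum_Q\Pr(Q\text{ meets }X_\eta)\le e\sum_Q\Pr(\text{all maximizers lie in }Q^+)\le e\,3^d .
\]
Since $\beta_{j+1}\le\eta$, each cube of depth $j$ contains $O((\ln^3T/\rho)^{d/\alpha})$ cubes of the side used in $\cov(\eta)$. This proves the first bound.

For the second, fix a coordinate $i$ and condition on everything except the slope $v=\rho'\vartheta_i$. For each real $v$, let $\chi(v)\in[0,1]$ be the $i$-th coordinate of a maximizer. Let $x$ be $\eta$-optimal at slope $v$, and let $a>0$. Comparing $x$ with the maximizers at slopes $v\pm a$ gives
\[
\chi(v-a)-\frac\eta a\le x_i\le\chi(v+a)+\frac\eta a .
\]
The same comparison with $\eta=0$ shows that $\chi$ is nondecreasing. As $v$ has density at most $1/(2\rho')$, we get $\E[\chi(v+a)-\chi(v-a)]\le a/\rho'$.

Let $W$ be the width of $X_\eta$ in coordinate $i$. Taking $a=4\eta/w$ and applying Markov's inequality gives $\Pr(W>w)\le8\eta/(\rho'w^2)$. Hence
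\[
\E W^2\le\eta+\int_{\sqrt\eta}^1\frac{16\eta}{\rho'w}\,dw\lesssim\frac{\eta\ln T}\rho .
\]
Summing over the coordinates proves the second bound.
\end{proof}

We can now prove Theorem \ref{thm:smooth}. For each realization of $g$, the rewards $\mu_t=f_t+g$ lie in $\cH_\alpha$ and are oblivious. So \eqref{eq:mono} holds with the function $H$ obtained from Lemma \ref{lem:holder}. Each $\bar\mu_t$ is a fixed function plus $g$, so Lemma \ref{lem:iso} applies to it. For $\eta>1$, both $\cov(\eta)$ and the diameter are at most $1$.

At $\epsilon=B_0/t$, the two bounds of Lemma \ref{lem:holder} therefore have expectations $\tilde O(\rho^{-d/\alpha}t/B_0)$ and $\tilde O(1/\rho)$. Summing over $t$ gives
\[
\E[R(T)]\lesssim B_0+\E H(B_0)=\tilde O\Big(B_0+\frac{\rho^{-d/\alpha}T}{B_0}+\frac\sigma\rho\Big).
\]
The choice $B_0=\rho^{-d/(2\alpha)}\sqrt T$ completes the proof. \qed

\end{document}
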